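# The Histogram Loss Becomes Truncated Least Squares in a Kernel Model of Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The histogram loss with Gaussian labels (HL-Gauss) is used to estimate conditional means, and its population minimizer does so up to discretization. Yet networks trained with it resist corrupted targets better than networks trained with the squared loss. This paper determines what the loss estimates once the training labels are memorized. We study gradient flow with a universal kernel plus a diagonal spike, for bounded targets, as the sample size tends to infinity. For any conditional distribution of the target, the histogram predicted at time $T$ concentrates on near-minimizers of

$$z\mapsto \mathbb E\big[\min\{(Y-z)^2,b^2\}\mid X=x\big],\qquad b=\sigma\sqrt{2\log T},$$

where $\sigma$ is the label width. This requires bins no wider than $\sigma$, padding at least $b$, and $T$ at least a large power of the number of bins. The prediction starts at the mean, moves toward a mode, and can take exponentially long to return. With fine enough bins, HL-Gauss recovers a deterministic target under any fixed fraction $p<1$ of uniform corruption while fitting the corrupted labels. In the same setting, every scalar-output gradient method that starts at zero and fits the labels estimates the corrupted mean.

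## 1 Introduction

A regression loss is usually chosen for the statistic that minimizes it. The squared loss ($\ell_2$) gives the conditional mean, the absolute loss gives the median, and bounded losses give estimates that disregard distant observations (Huber, 1964). This reasoning is incomplete for a model that can fit every training label. Many functions then minimize the training loss, and the optimizer decides among them.

The histogram loss (HL) of Imani and White (2018) replaces each target by a distribution over bins, trains a softmax output with cross-entropy, and predicts the mean of the output histogram. Its Gaussian version, HL-Gauss, is now a common way to learn value functions (Farebrother et al., 2024). Imani et al. (2026) showed that, apart from truncation at the ends of the support, its population minimizer has the correct mean to within half a bin. They attributed its gains to optimization. They also replaced a fraction of the training targets by uniform noise and found HL-Gauss more robust than $\ell_2$. The population minimizer cannot explain this, because both losses aim at the same corrupted mean.

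Earlier theory describes the end of training. Gradient descent on cross-entropy approaches a maximum-margin direction for hard labels (Soudry et al., 2018), and Stewart et al. (2023) used margin maximization to study binned regression. Thrampoulidis (2024) obtained the limit for sparse soft labels. Long training is also known to harm calibration (Wu et al., 2025). The closest work to ours is by Shamir (2022), who showed that interpolating linear predictors with high-dimensional nuisance features minimize an implicit population loss. Gaussian labels, however, are positive in every bin and span many orders of magnitude, so the end of training can be exponentially far away. We describe the period in between. There are three contributions.

First, we identify what HL-Gauss estimates at each finite training time. For gradient flow with a universal kernel plus a spike, the large-sample prediction at $x$ depends only on the law of $Y$ given $x$. It is a geometric mean of the histograms fitted to the training labels (Theorem 1).

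Second, we evaluate this limit. Under the conditions on bins, padding and time given in the abstract, it solves a truncated least-squares problem with threshold $\sigma\sqrt{2\log T}$, up to an error that is uniform over all target distributions (Theorem 2). Convex training with a plain mean readout therefore solves a nonconvex robust estimation problem. This gives a mechanism for robustness to corruption. It also shows that an overfitted model can ignore rare large targets entirely.

Third, we show that scalar-output models cannot behave this way once they fit the labels (Proposition 3). We also prove the truncation law on any finite training set, for a class of kernels that includes the Laplace kernel on the line (Theorem 4).

## 2 The Histogram Loss in an Overparameterized Model

This section defines the loss, the training dynamics, and the estimator that will emerge from them. We write $\operatorname{sm}$ for the softmax and $|\cdot|$ for the Euclidean norm.

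### 2.1 Defining the Loss

Targets lie in $[0,1]$. We add padding $\rho>0$ and divide $[-\rho,1+\rho]$ into $k\ge2$ bins of width $w$, with centers $c_1,\dots,c_k$. Let $Q(v)$ be the probability that an $N(0,\sigma^2)$ variable lies within $w/2$ of $v$. The HL-Gauss label of $y$ is the vector $q(y)$ with entries

$$q_i(y)=\frac{Q(c_i-y)}{Z(y)},\qquad Z(y)=\sum_{i=1}^kQ(c_i-y).$$

Logits $f\in\mathbb R^k$ incur the loss $-\sum_iq_i(y)\log\operatorname{sm}_i(f)$ and give the prediction $\sum_ic_i\operatorname{sm}_i(f)$.

### 2.2 Training Dynamics

We use the kernel description of wide networks (Jacot et al., 2018). On data $(x_j,y_j)_{j\le n}$, gradient flow on the summed loss is

$$\partial_tf_t(x)=\sum_{j=1}^nK(x,x_j)\big(q(y_j)-\operatorname{sm}(f_t(x_j))\big),\qquad f_0=0. \tag{1}$$

Because the loss is summed, $t$ plays the role of a number of epochs.

**Assumption A.** The data are independent copies of $(X,Y)\in\mathcal X\times[0,1]$, where $\mathcal X$ is a compact metric space and the law of $X$ has no atoms. The kernel is

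$$K(x,x')=K_0(x,x')+\mathbf 1\{x=x'\},$$

where $K_0$ is a continuous kernel whose reproducing kernel Hilbert space $\mathcal H$ is dense in $C(\mathcal X)$.

The smooth part generalizes and the spike memorizes. This is a standard description of benign overfitting (Bartlett et al., 2021; Haas et al., 2023). A spike of any other height reduces to this case by rescaling time and $K_0$.

Such kernels arise from high-dimensional nuisance inputs (El Karoui, 2010; Shamir, 2022). Take a dot-product kernel $F(\langle\cdot,\cdot\rangle)$ with positive, summable Taylor coefficients, such as the tangent kernel of a ReLU network with two hidden layers. Give it inputs $(x,\xi)/\sqrt2$, where $x$ is a unit vector of fixed dimension and $\xi$ is an independent uniform unit vector. As the dimension of $\xi$ grows with $n$ fixed, the Gram matrix converges to that of

$$F(\langle x,x'\rangle/2)+\big(F(1)-F(1/2)\big)\mathbf 1\{x=x'\}.$$

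The first term has the required density property (Steinwart, 2001), and (1) depends continuously on the Gram matrix.

### 2.3 Truncated Least Squares

For a law $P$ on $[0,1]$ and a threshold $b>0$, define

$$R_b(z)=\mathbb E_{Y\sim P}\min\{(Y-z)^2,b^2\}.$$

A minimizer is called a *skipped mean* and goes back to Huber (1964). It is also a mode of $P$ smoothed with the Epanechnikov kernel of radius $b$ (Lee, 1993). For $b\ge1$ it is the ordinary mean.

## 3 Theoretical Analysis

We first reduce training to a system involving a single conditional distribution. We then state the main result, which describes the solution of that system. The last two parts treat scalar outputs and finite training sets. All proofs are in Appendix A.

### 3.1 The Estimand at a Finite Training Time

With many samples, the smooth part of the model adjusts almost instantly, while each spike moves at a speed independent of $n$. This suggests the following system for a law $P$ on $[0,1]$. It has shared logits $g_t\in\mathbb R^k$, with coordinates summing to zero, and an offset $s_t(y)\in\mathbb R^k$ for each label:

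$$h_t(y)=\operatorname{sm}(g_t+s_t(y)),\qquad \mathbb E\,h_t(Y)=\mathbb E\,q(Y),\qquad \partial_ts_t=q-h_t,\qquad s_0=0. \tag{2}$$

The system has a unique solution (Appendix A.1). A test point has no offset, so we define

$$\pi_t(P)=\operatorname{sm}(g_t),\qquad \mu_t(P)=\sum_ic_i\,\pi_{t,i}(P).$$

Let $P^x$ denote the law of $Y$ given $X=x$.

**Theorem 1 (Large-Sample Limit).** *Suppose Assumption A holds, and fix the bins, $\sigma$ and $T>0$. For an independent test input $X$,*

$$\operatorname{sm}(f_T(X))-\pi_T(P^X)\to0\quad\text{in probability as }n\to\infty.$$

*Moreover, $\frac1n\sum_j|\operatorname{sm}(f_T(x_j))-q(y_j)|^2$ converges in probability to $\mathbb E|h_T(Y)-q(Y)|^2$, where $h_T$ solves (2) for $P^X$.*

The limit does not depend on $K_0$, and no smoothness of $x\mapsto P^x$ is needed. At the start, $\pi_0(P)=\mathbb E\,q(Y)$ is the population minimizer studied by Imani et al. (2026). At all times $\mathbb E\,s_t(Y)=0$, which gives

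$$\pi_{t,i}(P)\ \propto\ \exp\big(\mathbb E\log h_{t,i}(Y)\big). \tag{3}$$

Thus the arithmetic mean of the training histograms stays equal to the population minimizer, but a test point receives their geometric mean.

### 3.2 The Truncation Law

We call a time $T$ *admissible* if

$$w\le\sigma,\qquad T\ge k^{16},\qquad b:=\sigma\sqrt{2\log T}\le\rho.$$

The first condition includes the choices $\sigma=w$ and $\sigma=2w$ of Imani et al. (2026).

**Theorem 2 (Truncation Law).** *There is an absolute constant $C$ such that, for every law $P$ on $[0,1]$, every admissible $T$ and every bin $i$,*

$$\pi_{T,i}(P)\le T^{\,\varepsilon-\Delta_i},\qquad \Delta_i=\frac{R_b(c_i)-\min_zR_b(z)}{b^2},\qquad \varepsilon=C\Big(\frac{\log k}{\log T}\Big)^{1/4}.$$

*The labels are fitted at this time: $\mathbb E|h_T(Y)-q(Y)|^2\le Ck^5/T^2$.*

For any $\delta\in(0,1)$, the bins with $\Delta_i\ge\delta$ therefore have total probability at most $kT^{-\delta/2}$ at admissible times $T\ge k^{(2C/\delta)^4}$.

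Here is the intuition. By time $T$, cross-entropy has fitted the label probabilities larger than $1/T$, and has had little reason to push any probability below $1/T$. So $h_T(y)$ behaves like $q(y)+1/T$, and

$$\log\big(q_i(y)+1/T\big)\approx-\frac{\min\{(y-c_i)^2,b^2\}}{2\sigma^2}.$$

Substituting this into (3) produces $R_b$.

The difficulty is that the geometric mean depends on the logarithms of very small probabilities, which a small training loss does not control. The proof instead follows the whole trajectory in logarithmic time, as Soudry et al. (2018) do for hard labels. Our comparison path changes direction whenever another part of a Gaussian tail becomes visible. The sign condition that keeps the flow near this path is related to the proliferation of support vectors (Muthukumar et al., 2021; Wang et al., 2021).

### 3.3 Comparison with Scalar Outputs

The same model with one output behaves differently. Let $m(x)=\mathbb E[Y\mid X=x]$.

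**Proposition 3 (Scalar Outputs Estimate the Mean).** *Suppose Assumption A holds.*

1. *For each fixed $T>0$, the test prediction of gradient flow on $\ell_2$, started at zero, converges in probability to $m(X)$.*
2. *Let $f^{(n)}$ be any real-valued estimator in the span of $K(\cdot,x_1),\dots,K(\cdot,x_n)$ whose root mean squared training error is at most $\delta$. Then*
$$\limsup_{n\to\infty}\mathbb E\min\{1,|f^{(n)}(X)-m(X)|\}\le\big(1+2\sup_x\sqrt{K_0(x,x)}\big)\,\delta.$$

Gradient descent from zero stays in this span for every loss. Whatever robustness the $\ell_1$ or Huber loss has early in training is therefore lost once the labels are fitted. This is a quantitative form of the known fact that scalar interpolation does not depend on the loss (Shamir, 2022). For HL-Gauss, fitting the labels is what creates the robustness.

### 3.4 Finite Training Sets

For some kernels the truncation law needs neither a spike nor a large sample. Let $A$ be the inverse of the Gram matrix and put $\lambda_j(x)=\sum_lA_{jl}K(x_l,x)$. The least-squares interpolant is $\sum_j\lambda_j(x)y_j$.

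**Theorem 4 (Finite-Sample Truncation Law).** *Consider (1) on any training set with targets in $[0,1]$ and an invertible Gram matrix. Suppose $A$ has nonpositive off-diagonal entries and nonnegative row sums, and scale $K$ so that $A_{jj}\le1$. For every admissible $T$ and every input $x$, there is a number $\alpha(x)$ such that, for all $i$,*

$$\Big|\,2\sigma^2f_{T,i}(x)+\sum_j\lambda_j(x)\min\{(y_j-c_i)^2,b^2\}-\alpha(x)\Big|\le Cb\sigma\sqrt{nk\,K(x,x)},$$

*where $C$ is an absolute constant.*

Fix the data, $b$, $\rho$ and $\sigma/w$, and let $k\to\infty$. The right side vanishes, so the histogram concentrates on weighted skipped means, with the same weights that least squares uses.

The Laplace kernel on the line satisfies the hypothesis. Between two adjacent training inputs, only those two receive weight. If their labels differ by more than $2b$, the limiting prediction is the label of the nearer one. Edge-preserving smoothers obtain such behavior by design, through a bounded loss (Chu et al., 1998) or through local decoding of soft histograms (Felsberg et al., 2006). Here it comes from the optimizer.

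## 4 Applications

We now apply Theorem 2 to corrupted targets and to value prediction. By Theorem 1, each statement about $\mu_T$ describes the large-sample test prediction under Assumption A.

### 4.1 Corrupted Targets

**Corollary 5 (Recovery from Corruption).** *Let $P=(1-p)\delta_{y_0}+pP'$. Set $\Delta=1-2p$ for an arbitrary law $P'$ on $[0,1]$, or $\Delta=1-p-2Mb$ if $P'$ has a density bounded by $M$. There is an absolute constant $C'$ such that, if $\Delta>0$ and $T\ge k^{C'/\Delta^4}$ is admissible, then*

$$|\mu_T(P)-y_0|\le2b.$$

Consider uniform corruption of a deterministic target, with any fixed $p<1$. Fix the padding, take $\sigma=2w$, and let $T$ be a sufficiently large fixed power of $k$. The conditions hold for large $k$, and the error is $O(\sqrt{\log k}/k)$. The same rate holds for arbitrary corruption with $p<1/2$.

Under uniform corruption, $\ell_2$ predicts $(1-p)y_0+p/2$ at every fixed time. So does the population minimizer of HL-Gauss, up to discretization. In this model the robustness is due entirely to the optimization path.

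### 4.2 Modes, Means and Rare Rewards

**Corollary 6 (Path of the Prediction).** *Fix $\rho$ and $\sigma/w\ge1$, let $k\to\infty$, and set $T=\exp(b^2/2\sigma^2)$.*

1. *If $b=\sigma^{1/4}$ and $P$ has a continuous density on $\mathbb R$ with a unique maximizer, then $\mu_T(P)$ converges to that maximizer.*
2. *If $b\le\rho$ is fixed and $R_b$ has a unique minimizer, then $\mu_T(P)$ converges to that minimizer. For $1\le b\le\rho$ the limit is $\mathbb EY$.*

Suppose a return equals $1$ with probability $p\in(0,1/2)$ and $0$ otherwise, so its value is $p$. Take $\rho=1$. The minimizer of $R_b$ is $0$ when $b^2<1-p$, and is $p$ when $b^2>1-p$. The prediction thus begins near $p$ and falls to nearly $0$ in polynomial time. It returns to $p$ only when $\log T$ is about $(1-p)/2\sigma^2$. The loss cannot distinguish a rare reward from a corrupted label.

**Limitations.** The results concern gradient flow with a fixed kernel. Theorem 1 takes $n\to\infty$ at fixed $k$, $\sigma$ and $T$, and gives no rate in $n$. The constants and the exponent $1/4$ are not optimized, and the guaranteed onset time is far longer than the training runs of Imani et al. (2026). We prove a mechanism that produces robustness of the kind they observed. We do not prove that it is the one operating in their networks.

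## 5 Conclusion and Future Work

In a standard kernel model of benign overfitting, the statistic estimated by HL-Gauss changes during training. It begins as the mean. At admissible times that are large powers of the number of bins or longer, it is an approximate skipped mean with threshold $\sigma\sqrt{2\log T}$. The label width therefore does more than control discretization bias: it sets the distance beyond which a target is treated as an outlier. This is useful for corrupted data and harmful when the mean of a skewed distribution is required.

Three questions remain open. The first is whether the factor $T^\varepsilon$ in Theorem 2 can be replaced by a fixed power of $k$. The second is which statistic arises when a network memorizes through learned features. The third is how the drift away from the mean propagates through bootstrapped value updates when the same transitions are replayed many times.

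## Appendix A. Proofs

### A.1 The Limiting System

Let $q_{\min}=\min_{i,y}q_i(y)>0$. For continuous $s:[0,1]\to\mathbb R^k$, put $\|s\|^2=\mathbb E|s(Y)|^2$ and

$$\ell(s)=\min_{g:\ \sum_ig_i=0}\mathbb E\,D_{KL}\big(q(Y)\,\|\,\operatorname{sm}(g+s(Y))\big).$$

The function being minimized is coercive and has a positive definite Hessian. Its unique minimizer $g(s)$ is characterized by $\mathbb Eh=\mathbb Eq$, where $h=\operatorname{sm}(g(s)+s)$. If the entries of $s$ are bounded by $r$, then

$$h_i(y)\ge e^{-4r}\,\mathbb Eh_i(Y)\ge e^{-4r}q_{\min}.$$

So $g(s)$ is bounded and the Hessian there is bounded below, uniformly in $P$. By the implicit function theorem, $g(s)$ is Lipschitz on bounded sets in the supremum norm.

The field $q-h$ is bounded, so (2) has a unique global solution. On bounded time intervals, $g_t$ and $s_t$ are bounded and $h_t$ is bounded below, uniformly in $P$. The minimizer $g(s)$ is weakly continuous in $P$, and by Grönwall's inequality so is the solution. In particular it is measurable in $x$ when $P=P^x$. Integrating (2) gives

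$$\mathbb E\,s_t(Y)=0,\qquad \sum_is_{t,i}(y)=0. \tag{4}$$

The function $\ell$ is convex, being a partial minimum of a jointly convex function. Its gradient in $L^2(P)$ is $h-q$. Hence $s_t$ is a convex gradient flow, and its speed is nonincreasing. For any $\bar s$, convexity gives

$$\partial_t\Big[\tfrac12\|s_t-\bar s\|^2+t\big(\ell(s_t)-\ell(\bar s)\big)\Big]\le-t\|\partial_ts_t\|^2.$$

Integrating,

$$\tfrac12\|s_T-\bar s\|^2+T\ell(s_T)+\tfrac12T^2\|q-h_T\|^2\le\tfrac12\|\bar s\|^2+T\ell(\bar s). \tag{5}$$

### A.2 Proof of Theorem 1

In this proof, $C$ may depend on the bins, $\sigma$, $T$ and $K_0$. Write $\mathbb E_n$ for the average over the sample. Almost surely all inputs are distinct, and

$$f_t=\hat g+\sum_j\hat s_j\mathbf 1\{\cdot=x_j\},\qquad \hat g=\sum_jK_0(\cdot,x_j)\hat s_j,\qquad \partial_t\hat s_j=q(y_j)-\hat h_j,$$

where $\hat h_j=\operatorname{sm}(f_t(x_j))$. The coordinates of $\hat g$ and of each $\hat s_j$ sum to zero. At the test point, $f_t(X)=\hat g(X)$.

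**Step 1: bounds.** The pair $(\hat g,\hat s)$ follows the gradient flow of the average loss for the squared norm $\|\hat g\|_{\mathcal H}^2/n+\mathbb E_n|\hat s|^2$. Let $v_t$ be its speed. The loss starts at $\log k$, so $\int_0^\infty v_t^2\,dt\le\log k$. The softmax Jacobian $\Sigma_j$ satisfies $0\preceq\Sigma_j\preceq I$, so

$$\partial_tv_t^2=-2\,\mathbb E_n\langle\partial_tf_t(x_j),\Sigma_j\partial_tf_t(x_j)\rangle\le-2\,\mathbb E_n|\partial_t\hat h|^2.$$

For $0<t\le T$ we obtain

$$v_t^2\le C/t,\qquad \|\hat g\|_{\mathcal H}^2\le Cn,\qquad \int_{T/2}^T\mathbb E_n|\partial_t\hat h|^2\,dt\le C,\qquad \mathbb E_n|\hat g(x_j)|\le C. \tag{6}$$

For the last bound, note that $q_{\min}\mathbb E_n\sum_i|\log\hat h_{ji}|\le\log k$. Also $\hat g(x_j)+\hat s_j$ is $\log\hat h_j$ with its coordinate mean removed, and $|\hat s_j|\le2T$.

**Step 2: comparison with the limit.** Let $g(x)$ be the shared logits in (2) for $P^x$. Let $s_j$ and $h_j$ be the solution for $P^{x_j}$, evaluated at $y_j$. Given the inputs, the vectors $\zeta_j=q(y_j)-h_j$ are independent, bounded and centered. Define

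$$\mathcal F_t=\frac1{2n}\|\hat g\|_{\mathcal H}^2+\frac12\mathbb E_n|\hat s-s|^2.$$

Then $\mathcal F_0=0$, and

$$\begin{aligned}\partial_t\mathcal F_t&=\mathbb E_n\langle q-\hat h,\hat g\rangle+\mathbb E_n\langle h-\hat h,\hat s-s\rangle\\&=-\mathbb E_n\langle\hat h-h,\ \hat g+\hat s-g-s\rangle+\mathbb E_n\langle q-\hat h,g\rangle+\mathbb E_n\langle\zeta,\hat g-g\rangle.\end{aligned}$$

The softmax is the gradient of a convex function and is 1-Lipschitz. So the first term is at most $-\mathbb E_n|\hat h-h|^2$. We show that the other two tend to zero in $L^1$ for each $t>0$.

For the second term, fix $\delta>0$ and choose $\phi\in\mathcal H^k$ with $\mathbb E|\phi(X)-g(X)|^2\le\delta^2$. Replacing $g$ by $\phi$ costs at most $C\delta$ in $L^1$, and

$$|\mathbb E_n\langle q-\hat h,\phi\rangle|=\tfrac1n|\langle\partial_t\hat g,\phi\rangle_{\mathcal H}|\le v_t\|\phi\|_{\mathcal H}/\sqrt n\to0.$$

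For the third term, $\mathbb E_n\langle\zeta,g\rangle\to0$ by the law of large numbers. Partition $\mathcal X$ into finitely many Borel cells on which $x\mapsto K_0(\cdot,x)$ varies by at most $\delta$ in $\mathcal H$. Let $\bar K_j$ and $\bar\zeta_j$ be the averages of $K_0(\cdot,x_l)$ and $\zeta_l$ over the sample points in the cell of $x_j$. Then

$$\mathbb E_n\langle\zeta,\hat g\rangle=\big\langle\hat g,\ \mathbb E_n[(K_0(\cdot,x_j)-\bar K_j)\zeta_j]\big\rangle_{\mathcal H}+\mathbb E_n\langle\bar\zeta_j,\hat g(x_j)\rangle.$$

By conditional independence, the average inside the first inner product has mean squared norm at most $C\delta^2/n$. By (6), the first summand has $L^1$ norm at most $C\delta$. The second is at most $C\max_j|\bar\zeta_j|$ in absolute value. This tends to zero in $L^1$, since the number of points in each cell of positive probability tends to infinity.

Since $\delta$ is arbitrary, both terms vanish. Their $L^1$ norms are bounded uniformly in $n$ and $t\le T$, so dominated convergence gives

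$$\mathbb E\Big[\mathcal F_T+\int_0^T\mathbb E_n|\hat h-h|^2\,dt\Big]\to0. \tag{7}$$

**Step 3: the final time.** For $t\in[T-\delta,T]$ with $\delta\le T/2$, (6) gives $\mathbb E_n|\hat h_T-\hat h_t|^2\le C\delta$. Also $\mathbb E|h_T-h_t|^2\to0$ as $t\to T$. Average over this interval, use (7), and let $\delta\to0$. This shows $\mathbb E\,\mathbb E_n|\hat h_T-h_T|^2\to0$, which proves the claim about the training error.

Because $h_T$ is bounded below,

$$\min\{1,|\hat g(x_j)+\hat s_j-g(x_j)-s_j|\}\le C|\hat h_j-h_j|$$

at time $T$. With (7), this gives $\mathbb E\,\mathbb E_n\min\{1,|\hat g-g|\}\to0$.

**Step 4: the test point.** We use the standard Rademacher bound for a kernel ball composed with a 1-Lipschitz loss (Bartlett and Mendelson, 2002). For any fixed measurable $\phi_0$,

$$\mathbb E\sup_{\|\phi\|_{\mathcal H}\le\delta\sqrt n}(\mathbb E_X-\mathbb E_n)\min\{1,|\phi-\phi_0|\}\le2\delta\sup_x\sqrt{K_0(x,x)}. \tag{8}$$

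By (7), $\|\hat g\|_{\mathcal H}/\sqrt n\to0$ in probability. Apply (8) to each coordinate and let $\delta\to0$. We obtain $\hat g(X)-g(X)\to0$ in probability. ∎

### A.3 Two Lemmas

From here on, $C$ denotes absolute constants. Fix an admissible $T$ and write

$$\Lambda=\log T,\qquad L=\log k,\qquad B=b/w,\qquad \chi(v)=(1-v^2/b^2)_+.$$

Admissibility gives $\Lambda\ge16L$ and $4\le\sqrt{2\Lambda}\le B\le k/2$. For $t=e^\beta$ with $0\le\beta\le\Lambda$, define

$$a_{yi}=tq_i(y),\qquad \kappa_{yi}=\log(1+a_{yi}),\qquad \psi_{yi}=\partial_\beta\kappa_{yi}=\frac{a_{yi}}{1+a_{yi}}.$$

Call bin $i$ *far* from $y$ if $|c_i-y|>2b$. Call it a *core* bin of $y$ if $Tq_i(y)\ge\Lambda^2$.

**Lemma 7 (Gaussian Labels).** *The following hold for all $y\in[0,1]$.*

1. *At $t=T$, $|\kappa_{yi}-\Lambda\chi(c_i-y)|\le C\sqrt{\Lambda L}$.*
2. *Far bins have $q_i(y)\le T^{-2}$, and at most $5B$ bins are not far. There are at least $B/2$ core bins, and none is far.*
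3. *There are numbers $0\le\tilde\psi_{yi}\le\psi_{yi}$ such that $N_*=\sum_i\tilde\psi_{yi}$ does not depend on $y$, and $\omega(\beta)=\sup_y|\psi_y-\tilde\psi_y|$ satisfies*
$$\int_0^\Lambda\omega\,d\beta\le C(L+\Lambda^{3/4}).$$

*Proof.* Since $b\le\rho$, we have $1-Z(y)\le e^{-\rho^2/2\sigma^2}\le1/T$. Also $1/k\le w/(\sigma\sqrt{2\pi})\le1/2$. With $v=|c_i-y|$, it follows that

$$k^{-1}e^{-(v+w)^2/2\sigma^2}\le q_i(y)\le e^{-(v-w)_+^2/2\sigma^2}. \tag{9}$$

At $t=T$ this gives

$$\Lambda\chi(v+w)-L\le\kappa_{yi}\le\Lambda\chi((v-w)_+)+1.$$

The function $\chi$ is $2/b$-Lipschitz and $2\Lambda/B\le\sqrt{2\Lambda}$. This proves Statement 1.

The claims about far bins follow from (9) and $w\le b/4$. At least $B-1$ bins have $v\le b/2$. For these, $Tq_i(y)\ge T^{7/16}/k\ge k^6\ge\Lambda^2$. This proves Statement 2.

For Statement 3, let $N_y=\sum_i\psi_{yi}$ and $\Psi(v)=tQ(v)/(1+tQ(v))$. The function $\Psi$ takes values in $[0,1]$ and its superlevel sets are intervals. Its sum over any infinite grid of spacing $w$ is therefore within $1$ of $w^{-1}\int\Psi$. Removing the grid points outside the support changes the sum by at most $t(1-Z(y))\le1$. Dividing $Q$ by $Z(y)$ changes it by at most the same amount. Hence $|N_y-N_{y'}|\le6$ for all $y,y'$.

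Set $N_*=\min_yN_y$ and $\tilde\psi_y=\psi_yN_*/N_y$. Since $|\psi_y|\le\min\{N_y,\sqrt{N_y}\}$,

$$|\psi_y-\tilde\psi_y|\le6\min\{1,N_y^{-1/2}\}.$$

If $\beta\ge4L$, then (9) gives $a_{yi}\ge1$ whenever $v\le\frac12\sigma\sqrt{3\beta/2}$. There are at least $\sqrt\beta/2$ such bins, so $N_y\ge\sqrt\beta/4$. Thus $\omega\le6$ always, and $\omega\le12\beta^{-1/4}$ for $\beta\ge4L$. Integrating completes the proof. ∎

**Lemma 8 (One Logit).** *Let $a\ge0$, $u>0$ and $-1\le m\le a/(1+a)$. Then*

$$\tau:=(a-u-m)\log\frac u{1+a}\le2.$$

*If also $a\le1$, then $\tau\le u\log k+2/k$.*

*Proof.* We have $0\le a-m\le1+a$. So $\tau\le0$ unless $a-m<u<1+a$. In that range,

$$\tau\le u\log\frac{1+a}u\le1+a-u\le1+m\le2.$$

If $a\le1$, the first of these bounds is at most $u\log k+u\log\frac2{ku}\le u\log k+2/k$. ∎

### A.4 Proof of Theorem 2

Write $u_{yi}=th_{t,i}(y)$ and $s_{yi}=s_{t,i}(y)$. Let

$$\theta=(L/\Lambda)^{1/4}\le\tfrac12,\qquad \Phi(z)=\mathbb E\chi(z-Y)=1-R_b(z)/b^2.$$

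Choose a maximizer $z^*\in[0,1]$ of $\Phi$ and put $\Phi^*=\Phi(z^*)$. Then $\Delta_i=\Phi^*-\Phi(c_i)$.

**Step 1: the labels are fitted.** Apply (5) with $\bar s_i=\log(1+kTq_i)$. Since $\operatorname{sm}(\bar s)\ge qT/(1+T)$ entrywise, $\ell(\bar s)\le1/T$. By Lemma 7(2), $\|\bar s\|^2\le CB\Lambda^2$. Therefore

$$\|s_T\|^2+T\ell(s_T)+T^2\|q-h_T\|^2\le CB\Lambda^2\le Ck^5. \tag{10}$$

This proves the second claim of the theorem.

**Step 2: an upper bound on every logit.** At $t=T$, put $G_i=\mathbb E\log u_{Yi}$ and $D_i=\mathbb E\kappa_{Yi}$. By (3) and (4),

$$\pi_T=\operatorname{sm}(G),\qquad \log u_{yi}=G_i+s_{yi}-\nu_y \tag{11}$$

for a function $\nu$ with $\mathbb E\nu_Y=0$. We have $u\le(1+a)(1+|u-a|)$. Jensen's inequality, (10) and Lemma 7(1) give

$$G_i\le D_i+CL,\qquad |D_i-\Lambda\Phi(c_i)|\le C\theta^2\Lambda. \tag{12}$$

**Step 3: tracking the offsets.** For $0\le\beta\le\Lambda$, let

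$$e_{yi}=s_{yi}-\kappa_{yi}+\mathbb E\kappa_{Yi},\qquad m_{yi}=\tilde\psi_{yi}-\mathbb E\tilde\psi_{Yi}.$$

Since $\partial_\beta s=a-u$, we have $\partial_\beta e=(a-u-m)-\xi$. Here $\xi$ is $\psi-\tilde\psi$ minus its expectation, so $\|\xi\|\le\omega$.

For each $y$, the array $a-u-m$ sums to zero over $i$. For each $i$, it has expectation zero over $Y$. The difference $e_{yi}-\log\frac{u_{yi}}{1+a_{yi}}$ is a function of $y$ plus a function of $i$, so it is orthogonal to this array. Hence

$$\tfrac12\partial_\beta\|e\|^2\le\mathbb E\sum_i(a_{Yi}-u_{Yi}-m_{Yi})\log\frac{u_{Yi}}{1+a_{Yi}}+\omega\|e\|.$$

We have $-1\le m_{yi}\le\psi_{yi}$, so Lemma 8 applies. Use its second bound on far bins and its first bound on the others:

$$\tfrac12\partial_\beta\|e\|^2\le10B+2+L\,\mathbb E\sum_{i\text{ far}}u_{Yi}+\omega\|e\|. \tag{13}$$

The set of far bins does not change with time. By (2), (4) and Lemma 7(2),

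$$\int_0^\Lambda\sum_{i\text{ far}}u_{yi}\,d\beta\le\sum_{i\text{ far}}\big(Tq_i(y)-s_{T,i}(y)\big)\le1+\sum_{i\text{ not far}}s_{T,i}(y)\le1+\sqrt{5B}\,|s_T(y)|.$$

By (10), this has expectation at most $CB\Lambda$. At $\beta=0$ we have $\|e\|\le3$. Integrating (13), the quantity $S=\sup_\beta\|e\|$ satisfies

$$S^2\le CB\Lambda L+CS(L+\Lambda^{3/4}).$$

Since $\sqrt\Lambda\le B$ and $L\le\Lambda$, we conclude that

$$\|e\|^2\le CB\Lambda L=CB\theta^4\Lambda^2. \tag{14}$$

**Step 4: the normalizers are small.** From now on $t=T$. Let $d_i=D_i-G_i$. By (11),

$$d_i+\nu_y=e_{yi}+\log\frac{1+a_{yi}}{u_{yi}}.$$

Define

$$r_{yi}=\Lambda^{-2}\Big(a_{yi}\log\frac{a_{yi}}{u_{yi}}-a_{yi}+u_{yi}\Big)\ge0.$$

By (10), $\mathbb E\sum_ir_{Yi}=T\ell(s_T)/\Lambda^2\le CB$. On a core bin $a_{yi}\ge\Lambda^2$, so $\log(a_{yi}/u_{yi})\le1+r_{yi}$. Thus

$$d_i+\nu_y\le|e_{yi}|+r_{yi}+2\qquad\text{for every core bin }i\text{ of }y. \tag{15}$$

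Average (15) over the core bins of $y$, whose number lies between $B/2$ and $5B$. Use $d_i\ge-CL$ from (12), then Cauchy–Schwarz and (14). This gives $\mathbb E(\nu_Y)_+\le C\theta^2\Lambda$. Since $\nu_Y$ is centered,

$$\mathbb E|\nu_Y|\le C\theta^2\Lambda. \tag{16}$$

**Step 5: a lower bound on the largest logit.** Let $J=\{i:|c_i-z^*|\le\theta b\}$. Since $\theta B\ge1$, we have $|J|\ge\theta B$. By (12) and the Lipschitz bound on $\chi$,

$$D_i\ge\Lambda(\Phi^*-C\theta)\qquad\text{for }i\in J.$$

Let $p_i$ be the probability that $i$ is a core bin of $Y$. Then $D_i\le2\Lambda p_i+CL$. So there is an absolute constant $C_1$ such that $\Phi^*\ge C_1\theta$ implies $p_i\ge\theta$ for all $i\in J$.

If $\Phi^*<C_1\theta$, then every $\Delta_i$ is below $C_1\theta$ and the theorem is trivial. Otherwise, by (14) and the bound on $\mathbb E\sum_ir_{Yi}$, some $i\in J$ satisfies both

$$\mathbb Ee_{Yi}^2\le C\theta^3\Lambda^2,\qquad \mathbb Er_{Yi}\le C/\theta.$$

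Take the expectation of (15), conditional on this $i$ being a core bin of $Y$. With (16),

$$d_i\le\frac{\mathbb E|\nu_Y|}{p_i}+\Big(\frac{\mathbb Ee_{Yi}^2}{p_i}\Big)^{1/2}+\frac{\mathbb Er_{Yi}}{p_i}+2\le C\theta\Lambda+\frac C{\theta^2}\le C\theta\Lambda.$$

The last step uses $\theta^3\Lambda\ge L\ge\log2$. Hence $\max_lG_l\ge\Lambda(\Phi^*-C\theta)$. Together with (12), every bin satisfies

$$\pi_{T,i}\le\exp\big(G_i-\max_lG_l\big)\le T^{\,C\theta-\Delta_i}.\qquad∎$$

### A.5 Proof of Proposition 3

For Statement 1, repeat Section A.2 with $q(y)=y$ and the softmax replaced by the identity. The limiting system has the solution

$$g(x)=m(x),\qquad s_j=(1-e^{-t})(y_j-m(x_j)).$$

The vectors $\zeta_j$ are again bounded and conditionally centered. The loss decreases, so $\mathbb E_n|y-\hat h|^2\le1$ and $\mathbb E_n|\hat s|^2\le T^2$. These give (6), and they bound the cost of replacing $g$ by $\phi$ through Cauchy–Schwarz. The remaining steps are unchanged.

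For Statement 2, let $\mathbf K=\mathbf K_0+I$ be the Gram matrix. Since $\mathbf K\succeq I$, the $\ell_2$ flow has root mean squared training error at most $e^{-T}$. Let $r\in\mathbb R^n$ be the difference between $f^{(n)}$ and this flow on the training inputs. Then $|r|\le(\delta+e^{-T})\sqrt n$.

Away from the training inputs, the two functions differ by $\phi=\sum_j(\mathbf K^{-1}r)_jK_0(\cdot,x_j)$. This function satisfies

$$\|\phi\|_{\mathcal H}^2=r^\top\mathbf K^{-1}\mathbf K_0\mathbf K^{-1}r\le|r|^2,\qquad \sum_j\phi(x_j)^2=|\mathbf K_0\mathbf K^{-1}r|^2\le|r|^2.$$

Apply (8) with $\phi_0=0$, use Statement 1, and let $T\to\infty$. ∎

### A.6 Proof of Theorem 4

Let $F$ be the $n\times k$ matrix of training logits, and put $u_j=t\operatorname{sm}(F_j)$. Form $a,\kappa,\psi,\tilde\psi$ with rows indexed by $y_1,\dots,y_n$. Then $A\,\partial_\beta F=a-u$. Write $\|e\|_A^2=\operatorname{tr}(e^\top Ae)$, and note that $A\preceq2I$ by diagonal dominance. With scalars added entrywise, define

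$$e=F-\kappa+\frac1k\int_0^\beta N_*\,d\beta',\qquad m=A\big(\tilde\psi-N_*/k\big).$$

Then $A\,\partial_\beta e=a-u-m-A(\psi-\tilde\psi)$. The rows of $m$ sum to zero. The sign conditions on $A$ give

$$-1\le-A_{jj}\le m_{ji}\le A_{jj}\tilde\psi_{ji}\le\psi_{ji}.$$

The difference $e_{ji}-\log\frac{u_{ji}}{1+a_{ji}}$ does not depend on $i$. By Lemma 8,

$$\tfrac12\partial_\beta\|e\|_A^2\le2nk+\sqrt{2n}\,\omega\|e\|_A.$$

At $t=1$, $\|F\|_A^2$ is the squared kernel norm of $f_1$, which is at most the initial loss $nL$. So $\|e\|_A^2\le CnL$ there. Integrate as in Step 3 of Section A.4, using $L+\Lambda^{3/4}\le C\sqrt{k\Lambda}$. This gives $\|e\|_A\le C\sqrt{nk\Lambda}$ at time $T$.

Now $f_T(x)=\sum_j\lambda_j(x)F_j$ and $\lambda^\top A^{-1}\lambda\le K(x,x)$. Therefore

$$\Big|\sum_j\lambda_je_{ji}\Big|\le\sqrt{K(x,x)}\,\|e\|_A,\qquad \sum_j|\lambda_j|\le\sqrt{2nK(x,x)}.$$

By Lemma 7(1), $f_{T,i}(x)$ equals $\Lambda\sum_j\lambda_j\chi(c_i-y_j)$, plus a term independent of $i$, plus an error of at most $C\sqrt{nk\Lambda K(x,x)}$. Multiply by $2\sigma^2$ and use $2\sigma^2\Lambda\chi(v)=b^2-\min\{v^2,b^2\}$. ∎

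### A.7 Proofs of the Corollaries

*Corollary 5.* We have $\Phi(y_0)\ge1-p$. If $|z-y_0|\ge b$, then $\Phi(z)\le p\,P'((z-b,z+b))$. So every bin with $|c_i-y_0|\ge b$ has $\Delta_i\ge\Delta$.

For large $C'$, we have $\varepsilon\le\Delta/2$ and $T^{-\Delta/2}\le k^{-2}$. By Theorem 2, these bins have total probability at most $1/k$. All centers lie within $kw$ of $y_0$, so $|\mu_T-y_0|\le b+w\le2b$. ∎

*Corollary 6.* In Statement 2, compactness gives a fixed $\delta>0$ with $\Delta_i\ge\delta$ outside any given neighborhood of the minimizer. Since $\Lambda$ is of order $k^2$, we have $\varepsilon\to0$ and $kT^{\varepsilon-\delta}\to0$. The support is bounded, so the mean converges.

In Statement 1, let $\varphi$ be the density. Uniform continuity gives $\Phi(z)=\frac43b(\varphi(z)+o(1))$ uniformly in $z$. So $\Delta_i\ge\delta b$ outside any given neighborhood of the mode, for some $\delta>0$ and all large $k$. Here $\Lambda=\sigma^{-3/2}/2$. Thus $\varepsilon=O(\sigma^{3/8}L^{1/4})=o(b)$ and $b\Lambda/L\to\infty$, which gives $kT^{\varepsilon-\delta b}\to0$. ∎

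## References

Bartlett, P. L., and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*.

Bartlett, P. L., Montanari, A., and Rakhlin, A. (2021). Deep learning: A statistical viewpoint. *Acta Numerica*.

Chu, C. K., Glad, I. K., Godtliebsen, F., and Marron, J. S. (1998). Edge-preserving smoothers for image processing. *JASA*.

El Karoui, N. (2010). On information plus noise kernel random matrices. *Annals of Statistics*.

Farebrother, J., et al. (2024). Stop regressing: Training value functions via classification for scalable deep RL. *ICML*.

Felsberg, M., Forssén, P.-E., and Scharr, H. (2006). Channel smoothing: Efficient robust smoothing of low-level signal features. *IEEE TPAMI*.

Haas, M., Holzmüller, D., von Luxburg, U., and Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.

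Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*.

Imani, E., and White, M. (2018). Improving regression performance with distributional losses. *ICML*.

Imani, E., Luedemann, K., Scholnick-Hughes, S., Elelimy, E., and White, M. (2026). Investigating the histogram loss in regression. *JMLR*. arXiv:2402.13425.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.

Lee, M.-J. (1993). Quadratic mode regression. *Journal of Econometrics*.

Muthukumar, V., Narang, A., Subramanian, V., Belkin, M., Hsu, D., and Sahai, A. (2021). Classification vs regression in overparameterized regimes: Does the loss function matter? *JMLR*.

Shamir, O. (2022). The implicit bias of benign overfitting. *COLT*.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR*.

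Steinwart, I. (2001). On the influence of the kernel on the consistency of support vector machines. *JMLR*.

Stewart, L., Bach, F., Berthet, Q., and Vert, J.-P. (2023). Regression as classification: Influence of task formulation on neural network features. *AISTATS*.

Thrampoulidis, C. (2024). Implicit optimization bias of next-token prediction in linear models. *NeurIPS*.

Wang, K., Muthukumar, V., and Thrampoulidis, C. (2021). Benign overfitting in multiclass classification: All roads lead to interpolation. *NeurIPS*.

Wu, J., Bartlett, P. L., Telgarsky, M., and Yu, B. (2025). Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*.
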